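\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Bc}{\overline{\mathbb{B}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}

\begin{document}

\title{Time consistent portfolio strategies under bounded\\ relative risk aversion: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider the finite horizon Merton problem in a Black--Scholes market with a nonzero market price of risk. The discount function is positive and continuously differentiable in the evaluation time. The utility is $C^2$, with relative risk aversion between two positive constants. We give a short, self-contained proof of Mbodji's theorem for this model: the utility weighted discount rate is the unique fixed point of an explicit operator among bounded rates with a bounded continuous space derivative, and it yields a classical solution of the extended HJB equation and a subgame perfect strategy. One estimate, derived from the Gaussian kernel, gives both the fixed point and its regularity on the whole time interval. The proof also shows that the fixed point iteration converges faster than geometrically, and that a deviation of duration $\epsilon$ gains at most $O(\epsilon^2)$.

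\medskip
\noindent\textbf{Key words.} Merton problem, non exponential discounting, subgame perfect strategies, extended HJB equation.

\section{Introduction}

This paper simplifies the construction, due to Mbodji \cite{Mb}, of time consistent investment and consumption strategies for an agent with a non constant discount rate and a utility that need not be of power type. We prove the three main theorems of that paper (Theorems 2.11, 2.13 and 2.17) under its hypotheses, which are recalled below. None of its results is used.

The game formulation of the problem comes from \cite{EP,EMP}, and the utility weighted discount rate was introduced for power utility in \cite{MP}. The general equilibrium equation is studied in \cite{Yo,BKM,LP}. L\"u, Ma and Wang \cite{LMW1} recently solved it globally in time with a controlled, uniformly elliptic diffusion, using Krylov--Safonov and Schauder estimates, and they treat degenerate diffusions in \cite{LMW2}. Both papers assume a compact control set and bounded data, so they do not cover the present model.

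We take from \cite{Mb} the fixed point operator $F$ and the choice of the log marginal value as state variable, which \cite{Mb} bases on \cite{NZ}. The proof in \cite{Mb} bounds two derivatives of a fundamental solution with variable drift by the parametrix method. It then runs a contraction in a $C^1$ norm on short intervals and patches the intervals together. It identifies the marginal value by means of third derivatives and a PDE uniqueness theorem, and concludes with the verification theorem of \cite{BKM}. Three observations make all of these steps unnecessary.
\begin{enumerate}
\item The weights that define $F[\phi]$ have upper and lower bounds that do not involve the derivative of $\phi$. We can therefore work in the supremum norm on all of $[0,T]$. A single inequality compares $F[\phi](t,y+\eta)$ with $F[\psi](t,y)$. The case $\eta=0$ gives the fixed point, and the case $\phi=\psi$ gives its regularity.
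\item Wealth can be \emph{defined} by integrating the denominator of $F$. The formula for the marginal value then holds by construction.
\item Subgame perfection follows directly from the budget constraint.
\end{enumerate}

The tools are classical: Alekseev's variation of constants formula \cite{Al}, the singular Gronwall inequality \cite[Lemma 7.1.1]{He}, difference quotients, the chaining argument used for heat kernel lower bounds, and the martingale method of \cite{KLS,CH}. We prove the forms that we need. Bounds on the derivative of a stochastic flow in terms of the size of the drift alone are known in greater generality \cite{MNP}. In its own setting, \cite{LMW1} also combines an estimate independent of the regularity of the feedback with the contraction of a high iterate, and obtains an $O(\epsilon^2)$ bound for deviations.

The remainder of this section sets up the model. Section 2 contains the results and Section 3 the resulting algorithm. The proofs are in the Appendix.

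\subsection{The Financial Market}

Fix a horizon $T>0$ and a one dimensional Brownian motion $W$ with its completed filtration $\{\mathcal F_t\}$. We write $\E_t$ for expectation given $\mathcal F_t$. The interest rate is a constant $r$, and the stock satisfies $dS=S(\mu\,dt+\sigma\,dW)$ with constants $\mu$ and $\sigma>0$. Put
\[
\theta=\frac{\mu-r}{\sigma},\qquad a=\frac{\theta^2}{2},\qquad b=r+a .
\]
We assume $\theta\neq0$. This is also required, tacitly, in \cite{Mb}, where Proposition 4.6 is applied with the positive diffusion coefficient $\theta^2/2$.

If the agent holds a fraction $\pi$ of wealth in the stock and consumes at the rate $cX$, wealth evolves by
\begin{equation}\label{wealth}
dX_s=(r-c_s+\sigma\theta\pi_s)X_s\,ds+\sigma\pi_sX_s\,dW_s .
\end{equation}

\subsection{Time preferences and risk preferences}

\begin{assumption}\label{ass_h}
The discount function $h$ is positive on $D=\{(t,s):0\le t\le s\le T\}$, with $h(t,t)=1$. Both $h$ and $h_t=\partial h/\partial t$ are continuous on $D$.
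\end{assumption}

The discount rate is $\rho_h=h_t/h$, and we set $M=\max_D|\rho_h|$. The further derivatives of $h$ assumed in \cite{Mb} will not be needed.

\begin{assumption}\label{ass_U}
The utility $U\in C^2(0,\infty)$ has $U'>0$, and for some constants $0<r_1\le r_2$,
\[
r_1\le \mathcal R_1(x):=-\frac{xU''(x)}{U'(x)}\le r_2\qquad(x>0).
\]
\end{assumption}

It follows that $U'$ is a decreasing bijection of $(0,\infty)$. We denote its inverse by $I$, and we set $U(0)=U(0+)\in[-\infty,\infty)$.

\subsection{The intertemporal utility}

\begin{definition}
A progressively measurable pair $(\pi,c)$ with $c\ge0$ and $\int_0^T(\pi_s^2+c_s)\,ds<\infty$ a.s.\ is \emph{admissible} if $\sup_s|U(c_sX_s)|$ and $\sup_s|U(X_s)|$ are integrable.
\end{definition}

The pathwise integrability gives \eqref{wealth} its usual meaning, and wealth then stays positive. Starting from $X_t=x>0$, the agent at time $t$ assigns to such a pair the value
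\[
J(t,x,\pi,c)=\E_t\Big[\int_t^Th(t,s)U(c_sX_s)\,ds+h(t,T)U(X_T)\Big].
\]

\subsection{Subgame perfect strategies and value function}

Let $\bar\pi(t,x),\bar c(t,x)$ be feedback maps that generate an admissible strategy from every initial pair, and let $\bar X$ be the corresponding wealth. A \emph{deviation of duration $\epsilon$} at $(t,x)$ is an admissible strategy $(\pi_\epsilon,c_\epsilon)$ that is arbitrary on $[t,t+\epsilon]$ and afterwards applies the maps $\bar\pi,\bar c$ to its own wealth.

\begin{definition}
The feedback $(\bar\pi,\bar c)$ is \emph{subgame perfect} if, for all $t<T$, all $x>0$ and every family of deviations at $(t,x)$,
\begin{equation}\label{spe}
\liminf_{\epsilon\downarrow0}\frac{J(t,x,\bar\pi,\bar c)-J(t,x,\pi_\epsilon,c_\epsilon)}{\epsilon}\ge0 .
\end{equation}
A function $V\in C^{1,2}([0,T]\times(0,\infty))$ with $V_x>0>V_{xx}$ is a \emph{value function} if the feedback
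\begin{equation}\label{feedback}
\bar\pi=-\frac{\theta V_x}{\sigma xV_{xx}},\qquad \bar c=\frac{I(V_x)}{x}
\end{equation}
is subgame perfect and $V(t,x)=J(t,x,\bar\pi,\bar c)$ for all $(t,x)$.
\end{definition}

\section{Main Results}

Assumptions \ref{ass_h} and \ref{ass_U} and the condition $\theta\ne0$ are in force in every statement below. The letter $C$ denotes positive constants that depend only on $T,r,\sigma,\theta,h,U$. We write $f_1\asymp f_2$ for $C^{-1}f_2\le f_1\le Cf_2$.

\subsection{The extended HJB}

Let $\mathcal A^{\pi,c}V=(r-c+\sigma\theta\pi)xV_x+\frac12\sigma^2\pi^2x^2V_{xx}$. The extended HJB equation consists of $V(T,\cdot)=U$ and
\begin{equation}\label{HJB}
V_t+\sup_{\pi\in\R,\,c\ge0}\{\mathcal A^{\pi,c}V+U(xc)\}
=\E_t\Big[\int_t^Th_t(t,s)U(\bar c_s\bar X_s)\,ds+h_t(t,T)U(\bar X_T)\Big],
\end{equation}
where $\bar X$ starts from $x$ at time $t$ and follows \eqref{feedback}. When $V_x>0>V_{xx}$, the supremum is attained at \eqref{feedback} and equals
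\begin{equation}\label{ham}
(rx-I(V_x))V_x-a\frac{V_x^2}{V_{xx}}+U(I(V_x)).
\end{equation}

\begin{definition}
Let $\B$ be the set of continuous $\phi:[0,T]\times\R\to[-M,M]$ for which $\phi_y$ exists and is bounded and continuous. For $\phi\in\B$, let $Y^{t,y}$ solve
\begin{equation}\label{Y}
dY_s=(\phi(s,Y_s)-b)\,ds-\theta\,dW_s,\qquad Y_t=y .
\end{equation}
\end{definition}

We look for solutions in the same class as \cite[Section 2.1]{Mb}. Call a value function $V$ that solves \eqref{HJB} \emph{regular, with rate $\phi\in\B$}, if $V_x(t,\cdot)$ maps onto $(0,\infty)$, $V_x$ is $C^{1,2}$ for $t<T$, and the right side of \eqref{HJB} has $x$-derivative $\phi(t,\log V_x)V_x$. In that case, differentiating \eqref{HJB} shows that $v=V_x$ satisfies
\begin{equation}\label{marginal}
v_t+(r-\theta^2)v+(rx-I(v))v_x+a\frac{v^2v_{xx}}{v_x^2}=\phi(t,\log v)\,v\qquad(t<T).
\end{equation}
This is Merton's equation for the marginal value, with $\phi(t,\log v)$ as the discount rate. By It\^o's formula it gives $dv(s,\bar X_s)=v\,[(\phi-r)\,ds-\theta\,dW_s]$. Hence $\log v(s,\bar X_s)$ solves \eqref{Y}.

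\subsection{The rate $\bar\rho$ and the value function}

Put $I_0(y)=I(e^y)$ and $U_0=U\circ I_0$. Let $m_t$ be Lebesgue measure on $[t,T]$ plus a unit mass at $T$. For $\phi\in\B$ define $\delta^\phi(t,s,y)=\E\,U_0(Y_s^{t,y})$ and
\[
L^\phi(t,y)=\int h(t,s)\delta^\phi(t,s,y)\,m_t(ds),\qquad
K^\phi(t,y)=\int h_t(t,s)\delta^\phi(t,s,y)\,m_t(ds),\qquad
F[\phi]=\frac{K^\phi_y}{L^\phi_y}.
\]
Suppose that $V$ is regular with rate $\phi$, and let $q(t,\cdot)$ be the inverse of $\log V_x(t,\cdot)$. Consumption is then $I_0(Y_s)$ and terminal wealth is $I_0(Y_T)$. So at $x=q(t,y)$ we have $V=L^\phi$, and the right side of \eqref{HJB} is $K^\phi$. Differentiating in $y$ gives $L^\phi_y=e^yq_y$ and $K_y^\phi=\phi\,e^yq_y$. Since $q(t,+\infty)=0$, we obtain
\begin{equation}\label{necessary}
F[\phi]=\phi,\qquad q(t,y)=-\int_y^\infty e^{-z}L_y^\phi(t,z)\,dz,\qquad V(t,q(t,y))=L^\phi(t,y).
\end{equation}
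We construct the solution by taking these three necessary conditions in turn.

\begin{theorem}\label{thm_fixed}
The operator $F$ maps $\B$ into itself and has exactly one fixed point $\bar\rho$ in $\B$. For every $\phi\in\B$ and $n\ge1$,
\begin{equation}\label{rate}
\|F^n[\phi]-\bar\rho\|_\infty\le\frac{2MC^n}{\Gamma(1+n/2)} .
\end{equation}
\end{theorem}

Write $\bar Y,L,K$ for $Y,L^\phi,K^\phi$ when $\phi=\bar\rho$, and define
\begin{equation}\label{pdef}
\bar p(t,y)=-\int_y^\infty e^{-z}L_y(t,z)\,dz .
\end{equation}

\begin{proposition}\label{prop_p}
The functions $\bar p$ and $\bar p_y$ are continuous on $[0,T]\times\R$, and $\bar p\asymp-\bar p_y\asymp I_0$. For $t<T$, the function $\bar p$ is $C^{1,2}$ and solves
\begin{equation}\label{pPDE}
\bar p_t+a\bar p_{yy}+(a+\bar\rho-r)\bar p_y-r\bar p+I_0=0,\qquad \bar p(T,\cdot)=I_0 .
\end{equation}
\end{proposition}

In particular $\bar p(t,\cdot)$ is a decreasing bijection from $\R$ onto $(0,\infty)$. At the point $x=\bar p(t,y)$ we set
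\begin{equation}\label{policy}
v(t,x)=e^y,\qquad
\bar\pi(t,x)=-\frac{\theta\,\bar p_y(t,y)}{\sigma\,\bar p(t,y)},\qquad
\bar c(t,x)=\frac{I_0(y)}{\bar p(t,y)} .
\end{equation}

\begin{theorem}\label{thm_wealth}
We have $\bar\pi/\theta\asymp1$ and $\bar c\asymp1$. For each initial pair $(t,x)$, equation \eqref{wealth} with the feedback \eqref{policy} has a unique positive solution, namely
\[
\bar X_s=\bar p(s,\bar Y^{t,y}_s),\qquad y=\log v(t,x),
\]
and the resulting strategy is admissible.
\end{theorem}

\begin{theorem}\label{thm_main}
The function $G(t,x)=J(t,x,\bar\pi,\bar c)$ belongs to $C^{1,2}([0,T]\times(0,\infty))$, satisfies $G_x=v$, and solves the extended HJB equation \eqref{HJB}. It is a value function, and its feedback \eqref{feedback} is the subgame perfect strategy \eqref{policy}. More precisely, every deviation of duration $\epsilon\le T-t$ satisfies
\begin{equation}\label{gain}
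J(t,x,\pi_\epsilon,c_\epsilon)\le G(t,x)+C\epsilon^2\,x\,v(t,x).
\end{equation}
Finally, $G$ is regular with rate $\bar\rho$, and it is the only regular solution.
\end{theorem}

\begin{remark}
As in \cite{Mb}, the function $\bar p$ solves \eqref{pPDE}. Two auxiliary statements about $\bar p$ in that paper are neither used nor claimed here. The first is its representation through $\bar Y_s+\theta^2(s-t)$, a process whose drift evaluates $\bar\rho$ at the unshifted point. The second is the boundedness of $\bar p_t/I_0$ and $\bar p_{yy}/I_0$ up to $t=T$. That would make $I_0'$ locally Lipschitz, which Assumption \ref{ass_U} does not ensure.
\end{remark}

\section{Algorithm for constructing the subgame perfect strategies}

The results justify the following version of the procedure in \cite[Section 3]{Mb}.

\medskip
\noindent\emph{Step 1.} Start from $\phi_0=0$ and iterate $\phi_{n+1}=F[\phi_n]$ on all of $[0,T]\times\R$. The iterates converge to $\bar\rho$ with the error bound \eqref{rate}. Formulas \eqref{wflow} and \eqref{Favg} below express $F$ through expectations, with no differentiation left to perform.

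\medskip
\noindent\emph{Step 2.} The denominator of $F[\bar\rho]$ is $L_y$. Obtain $\bar p$ from it by the quadrature \eqref{pdef}. No further equation has to be solved.

\medskip
\noindent\emph{Step 3.} For an initial wealth $x_0$, solve $\bar p(0,y_0)=x_0$ and run $\bar Y$ from $(0,y_0)$. At time $s$, consume at the rate $I_0(\bar Y_s)$ and hold the amount $-\frac\theta\sigma\bar p_y(s,\bar Y_s)$ in the stock.

\section{Appendix}

The constants $C$ never depend on $\phi$. We write $C_\phi$ for a constant that may also depend on the Lipschitz constant of $\phi$ in $y$. The variable $y$ is often omitted.

\subsection*{Preliminary inequalities}

Differentiating $U'(I_0(y))=e^y$ gives $-I_0'/I_0=1/\mathcal R_1(I_0)\in[1/r_2,1/r_1]$. Hence
\[
g:=-U_0'=-e^yI_0'\asymp e^yI_0
\]
is positive and continuous. With $\beta=1+1/r_1$ and $\gamma=\max(\frac12,1-1/r_2)<1$, integration gives
\begin{gather}
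C^{-1}e^{-\beta|z|}\le\frac{g(y+z)}{g(y)}\le Ce^{\beta|z|},\qquad |U_0(y+z)-U_0(y)|\le Ce^{\beta|z|}g(y),\label{growth}\\
g(y)+|U_0(y)|\le Ce^{\gamma y}\qquad(y\ge0).\label{tail}
\end{gather}

We use the norm $\|f\|=\sup_y|f(y)|/g(y)$ and the Gaussian semigroup $P_\tau f(y)=\E f(y-b\tau-\theta W_\tau)$, whose generator is $\Hc=a\partial_y^2-b\partial_y$. Differentiating its kernel gives
$\partial_yP_\tau f(y)=-(\theta\tau)^{-1}\E[W_\tau f(y-b\tau-\theta W_\tau)]$.
So \eqref{growth} implies, for $0<\tau\le T$ and measurable $f$,
\begin{equation}\label{heat}
P_\tau g\asymp g,\qquad \|\partial_yP_\tau f\|\le C\tau^{-1/2}\|f\| .
\end{equation}

Let $\Lambda_sf(t)=\int_t^s(u-t)^{-1/2}f(u)\,du$. By the beta integral,
\begin{equation}\label{iterates}
\Lambda_s^nf(t)=\frac{\Gamma(1/2)^n}{\Gamma(n/2)}\int_t^s(u-t)^{n/2-1}f(u)\,du .
\end{equation}
This yields Gronwall's inequality in the following form. If $\ell,f\ge0$ are measurable on $[0,s)$ and $\ell$ is bounded, then
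\begin{equation}\label{gronwall}
\ell\le f+C\Lambda_s\ell\quad\Longrightarrow\quad \ell\le f+C'\Lambda_sf ,
\end{equation}
where $C'$ depends only on $C$ and $T$. Indeed, iteration gives $\ell\le\sum_{n\ge0}C^n\Lambda_s^nf$, and $(u-t)^{n/2-1}\le T^{(n-1)/2}(u-t)^{-1/2}$ for $n\ge1$. We apply this to suprema of continuous functions, which are measurable.

\subsection*{Estimates for $\delta^\phi$}

\begin{lemma}\label{lem_w}
Let $\phi\in\B$. The functions $\delta=\delta^\phi$ and $w=w^\phi:=-\delta^\phi_y$ are continuous on $D\times\R$, and
\begin{align}
\delta(t,s)&=P_{s-t}U_0-\int_t^sP_{u-t}[\phi(u)w(u,s)]\,du,\label{duh0}\\
w(t,s)&=P_{s-t}g+\int_t^s\partial_yP_{u-t}[\phi(u)w(u,s)]\,du.\label{duh1}
\end{align}
Moreover $|\delta-U_0|\le Cg$ and $w\asymp g$, with constants independent of $\phi$.
\end{lemma}

\begin{proof}
Fix a Brownian path and put $N_u=-bu-\theta W_u$. Then $Y-N$ solves the ordinary differential equation $z'=\phi(u,z+N_u)$. The flow $\Phi_{u,s}(z)$ of this equation is $C^1$ and satisfies $\partial_u\Phi_{u,s}=-\phi(u,z+N_u)\partial_z\Phi_{u,s}$. We have $Y_s^{t,y}=\Phi_{t,s}(y-N_t)+N_s$ and
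\[
Z_s^{t,y}:=\partial_yY_s^{t,y}=\exp\int_t^s\phi_y(u,Y_u^{t,y})\,du\in(0,C_\phi].
\]
Also $|Y^{t,y}_s-y|\le C(1+\sup_{[0,T]}|W|)$, and the right side has all exponential moments. By \eqref{growth} and dominated convergence, $|\delta-U_0|\le Cg$, both $\delta$ and $w$ are continuous, and
\begin{equation}\label{wflow}
w(t,s,y)=\E[g(Y_s^{t,y})Z_s^{t,y}]\in(0,C_\phi\, g(y)].
\end{equation}

Let $B_u=y+N_u-N_t$. Since $Y_s^{u,B_u}=\Phi_{u,s}(y-N_t)+N_s$,
\[
\frac{d}{du}U_0(Y_s^{u,B_u})=\phi(u,B_u)\,g(Y_s^{u,B_u})\,Z_s^{u,B_u}.
\]
Integrate over $[t,s]$ and take expectations. The flow after time $u$ is independent of $B_u$, so this gives \eqref{duh0}. Differentiation in $y$, which \eqref{heat} permits, gives \eqref{duh1}.

By \eqref{duh1} and \eqref{heat}, the bounded function $\ell(t)=\|w(t,s)\|$ satisfies $\ell\le C+C\Lambda_s\ell$. Hence $w\le Cg$ by \eqref{gronwall}. Using this in \eqref{duh1}, we get $w\ge P_{s-t}g-C\sqrt{s-t}\,g$. So there are $k\in(0,1]$ and $\tau_0>0$, independent of $\phi$, such that $w(t,s)\ge kg$ whenever $s-t\le\tau_0$.

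Such lower bounds multiply. If $t\le u\le s$ and $w(u,s)\ge k'g$, the chain rule and independence give
\[
w(t,s,y)=\E[w(u,s,Y_u^{t,y})Z_u^{t,y}]\ge k'\,w(t,u,y).
\]
Therefore $w\ge k^{\lceil T/\tau_0\rceil}g$ on all of $D\times\R$.
\end{proof}

\subsection*{Estimates for the operator $F$}

The mass of $m_t$ lies between $1$ and $1+T$. Lemma \ref{lem_w} thus gives
\begin{equation}\label{Favg}
Q^\phi:=-L_y^\phi=\int h\,w^\phi\,dm_t\asymp g,\qquad
F[\phi]=\frac1{Q^\phi}\int\rho_h\,h\,w^\phi\,dm_t .
\end{equation}
So $F[\phi]$ is continuous, and $|F[\phi]|\le M$ because it is an average of $\rho_h(t,\cdot)$. The next lemma is the main estimate.

\begin{lemma}\label{lem_key}
Let $\phi,\psi\in\B$, $|\eta|\le1$ and $d(t)=\sup_y|\phi(t,y+\eta)-\psi(t,y)|$. Then
\begin{align}
\|w^\phi(t,s,\cdot+\eta)-w^\psi(t,s,\cdot)\|&\le C\big(|\eta|(s-t)^{-1/2}+\Lambda_Td(t)\big)\qquad(t<s),\label{keyw}\\
\sup_y|F[\phi](t,y+\eta)-F[\psi](t,y)|&\le C\big(|\eta|(T-t)^{1/2}+\Lambda_Td(t)\big).\label{keyF}
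\end{align}
\end{lemma}

\begin{proof}
Let a tilde denote translation by $\eta$ in $y$, and put $\Delta=\tilde w^\phi-w^\psi$. Translations commute with $P_\tau$, so \eqref{duh1} gives
\[
\Delta(t,s)=P_{s-t}(\tilde g-g)+\int_t^s\partial_yP_{u-t}\big[(\tilde\phi-\psi)\tilde w^\phi+\psi\Delta\big](u,s)\,du .
\]
By \eqref{heat} and the mean value theorem, the first term has norm at most $C|\eta|(s-t)^{-1/2}$. Since $\tilde w^\phi\le Cg$, the bounded function $\ell(t)=\|\Delta(t,s)\|$ satisfies
\[
\ell(t)\le C|\eta|(s-t)^{-1/2}+C\Lambda_sd(t)+C\Lambda_s\ell(t).
\]
Now apply \eqref{gronwall}. The function $\Lambda_s[(s-\cdot)^{-1/2}]$ is constant and $\Lambda_s^2d\le C\Lambda_sd\le C\Lambda_Td$, so \eqref{keyw} follows.

At $t=T$ both values of $F$ in \eqref{keyF} equal $\rho_h(T,T)$. For $t<T$, the identity $\int(\rho_h-F[\psi])hw^\psi\,dm_t=0$ gives
\begin{equation}\label{Fdiff}
F[\phi](t,y+\eta)-F[\psi](t,y)=\frac1{\tilde Q^\phi}\int\big(\rho_h(t,s)-F[\psi](t,y)\big)\,h\,\Delta\;m_t(ds).
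\end{equation}
The coefficient of the atom at $s=T$ is small:
\[
|\rho_h(t,T)-F[\psi](t,y)|=\frac1{Q^\psi}\Big|\int_t^T\big(\rho_h(t,T)-\rho_h(t,s)\big)h\,w^\psi\,ds\Big|\le C(T-t).
\]
Insert \eqref{keyw} into \eqref{Fdiff} and use $\tilde Q^\phi\asymp g$. The Lebesgue part and the atom are then each bounded by the right side of \eqref{keyF}.
\end{proof}

Let $\Bc$ be the closure of $\B$ in the supremum norm. By Lemma \ref{lem_key} with $\eta=0$, the maps $\phi\mapsto w^\phi/g$ and $\phi\mapsto F[\phi]$ are Lipschitz for that norm, so they extend continuously to $\Bc$. The continuity of $w^\phi$, the bounds $w^\phi\asymp g$, and the integral formulas in \eqref{duh1} and \eqref{Favg} pass to the limit, as does Lemma \ref{lem_key}.

\begin{lemma}\label{lem_reg}
Suppose that $\phi\in\Bc$ is Lipschitz in $y$, uniformly in $t$. Then $w^\phi_y$ exists and is jointly continuous for $t<s$, with $\|w_y^\phi(t,s)\|\le C_\phi(s-t)^{-1/2}$. Moreover $F[\phi]\in\B$.
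\end{lemma}

\begin{proof}
Take $\psi=\phi$ in Lemma \ref{lem_key}, so that $d\le C_\phi|\eta|$. By \eqref{keyw}, the function $f=\phi(u)w^\phi(u,s)$ is locally Lipschitz in $y$, with $|f_y|\le C_\phi(s-u)^{-1/2}g$ almost everywhere. Hence
\begin{equation}\label{second}
\|\partial_y^2P_{u-t}f\|=\|\partial_yP_{u-t}f_y\|\le C_\phi(u-t)^{-1/2}(s-u)^{-1/2}.
\end{equation}
The function $\partial_y^2P_{u-t}f$ is jointly continuous for $t<u$, since both derivatives can be put on the kernel. After the substitution $u=t+\zeta(s-t)$, the bound \eqref{second} becomes the integrable majorant $C_\phi(\zeta(1-\zeta))^{-1/2}$. We may therefore differentiate \eqref{duh1} under the integral, and the claims about $w_y^\phi$ follow.

In the same way, the substitution $s=t+\zeta(T-t)$ in \eqref{Favg} shows that $\partial_yF[\phi]$ exists and is continuous for $t<T$. By \eqref{keyF} it is bounded by $C_\phi\sqrt{T-t}$, and it vanishes at $t=T$. Thus $F[\phi]\in\B$.
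\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm_fixed}]
Lemma \ref{lem_reg} gives $F(\B)\subset\B$, and so $F(\Bc)\subset\Bc$. Iterating \eqref{keyF} with $\eta=0$ and using \eqref{iterates}, we get
\[
\|F^n[\phi]-F^n[\psi]\|_\infty\le\frac{C^n}{\Gamma(1+n/2)}\|\phi-\psi\|_\infty\qquad(\phi,\psi\in\Bc).
\]
Some power of $F$ is therefore a contraction of the complete space $\Bc$. Hence $F$ has a unique fixed point $\bar\rho\in\Bc$, and \eqref{rate} holds.

Now take $\phi=\psi=\bar\rho$ in \eqref{keyF}. It gives $d\le C|\eta|+C\Lambda_Td$, so $d\le C|\eta|$ by \eqref{gronwall}. Thus $\bar\rho$ is uniformly Lipschitz in $y$, and $\bar\rho=F[\bar\rho]\in\B$ by Lemma \ref{lem_reg}.
\end{proof}

From here on, $\delta$ and $w$ correspond to $\phi=\bar\rho$.

\begin{proof}[Proof of Proposition \ref{prop_p}]
By \eqref{Favg}, $-e^{-y}L_y$ is continuous and comparable to $e^{-y}g=-I_0'\asymp I_0$, and it equals $-I_0'$ at $t=T$. Integrating over $[y,\infty)$ proves the continuity, the bounds and the terminal condition.

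We next find the equation for $L$. In \eqref{duh0}, write $P_{u-t}=\mathrm{Id}+\int_t^u\Hc P_{u-t'}\,dt'$, and likewise for $P_{s-t}$. The bounds \eqref{heat} and \eqref{second} justify Fubini's theorem, which gives
$\delta(t,s)=U_0+\int_t^s(\Hc\delta+\bar\rho\delta_y)(u,s)\,du$.
By the product rule and $h(s,s)=1$,
\[
h(t,s)\delta(t,s)=U_0+\int_t^s\big[h(\Hc\delta+\bar\rho\delta_y)-h_t\delta\big](u,s)\,du .
\]
Integrate against $m_t(ds)$, using the bound on $\delta_{yy}=-w_y$ from Lemma \ref{lem_reg}:
\[
L(t)=U_0+\int_t^T(U_0+\Hc L+\bar\rho L_y-K)(u)\,du .
\]
The integrand is continuous for $u<T$. So $L$ is $C^{1,2}$ for $t<T$, and
\begin{equation}\label{LPDE}
L_t+aL_{yy}-bL_y+U_0+(\bar\rho L_y-K)=0,\qquad K_y=\bar\rho L_y .
\end{equation}
The second relation is the fixed point equation.

By \eqref{tail} and Lemmas \ref{lem_w} and \ref{lem_reg}, the function $L$ and all the terms in \eqref{LPDE} are $O(e^{\gamma y})$ as $y\to+\infty$, locally uniformly in $t<T$. For such functions put
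\[
\Tc f(y)=e^{-y}f(y)-\int_y^\infty e^{-z}f(z)\,dz .
\]
If $f'$ exists and has the same growth, then $\Tc f=-\int_y^\infty e^{-z}f'(z)\,dz$. Hence $\Tc U_0=I_0$ and $\Tc L=\bar p$. In particular $\bar p$ is $C^{1,2}$ for $t<T$. From $L_y=e^y\bar p_y$ and $K_y=\bar\rho L_y$ we get
\[
\Tc L_t=\bar p_t,\qquad
\Tc L_y=\bar p_y+\bar p,\qquad
\Tc L_{yy}=\bar p_{yy}+2\bar p_y+\bar p,\qquad
\Tc(\bar\rho L_y-K)=\bar\rho\,\bar p_y .
\]
Since $b=r+a$, applying $\Tc$ to the first equation in \eqref{LPDE} gives \eqref{pPDE}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_wealth}]
The bounds on $\bar\pi$ and $\bar c$ follow from Proposition \ref{prop_p}. By It\^o's formula and \eqref{pPDE},
\[
d\bar p(s,\bar Y_s)=(r\bar p-I_0-\theta^2\bar p_y)\,ds-\theta\bar p_y\,dW_s
\]
on $[t,T)$, and by continuity on $[t,T]$. This is \eqref{wealth} with the feedback \eqref{policy}. The coefficients $x\bar c=I_0(\log v)$ and $\sigma x\bar\pi=-\theta\bar p_y(t,\log v)$ have continuous $x$-derivatives on $[0,T)\times(0,\infty)$. They are thus locally Lipschitz, so the solution is unique on $[t,T)$, and at $T$ by continuity.

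For admissibility, note that $\bar c_s\bar X_s=I_0(\bar Y_s)$. Also $\bar X_s$ lies between $I_0(\bar Y_s+C)$ and $I_0(\bar Y_s-C)$, because $\bar p\asymp I_0$ and $(\log I_0)'\le-1/r_2$. By \eqref{growth}, both $|U(\bar c_s\bar X_s)|$ and $|U(\bar X_s)|$ are at most $C\exp(\beta\sup_u|\bar Y_u|)$, which is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
\emph{The equation.} Let $x=\bar p(t,y)$. By Theorem \ref{thm_wealth}, consumption is $I_0(\bar Y_s)$ and terminal wealth is $I_0(\bar Y_T)$. So $G(t,x)=L(t,y)$, and the right side of \eqref{HJB} is $K(t,y)$. Since $L_y=e^y\bar p_y$,
\[
G_x=e^y=v>0,\qquad G_{xx}=e^y/\bar p_y<0 .
\]
These derivatives and $G$ are continuous up to $t=T$, and they turn \eqref{feedback} into \eqref{policy}. For $t<T$, equations \eqref{LPDE} and \eqref{pPDE} give
\[
G_t=L_t-e^y\bar p_t=K-U_0-e^y(r\bar p-I_0-a\bar p_y).
\]
The last expression is continuous up to $t=T$, so $G\in C^{1,2}([0,T]\times(0,\infty))$. In view of \eqref{ham} and $G_x^2/G_{xx}=e^y\bar p_y$, this identity is \eqref{HJB}. The condition $G(T,\cdot)=U$ holds by the definition of $J$.

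\smallskip
\emph{Subgame perfection.} Fix a deviation with wealth $X$ and consumption $\chi=c_\epsilon X$. Put $\tau=t+\epsilon$ and $\bar\chi=I_0(\bar Y)$. Define $f$ on $(0,\infty)$ by
\[
f(\bar p(\tau,z))=\int h(t,s)\delta(\tau,s,z)\,m_\tau(ds).
\]
Conditioning on $\mathcal F_\tau$ and using Theorem \ref{thm_wealth}, we obtain
\begin{equation}\label{Jdiff}
J(t,x,\pi_\epsilon,c_\epsilon)-G(t,x)=\E_t\Big[\int_t^\tau h(t,u)\big(U(\chi_u)-U(\bar\chi_u)\big)du+f(X_\tau)-f(\bar X_\tau)\Big].
\end{equation}
Let $\xi_u=\exp(y-b(u-t)-\theta(W_u-W_t))$. By \eqref{Y}, $|\log\xi_u-\bar Y_u|\le M\epsilon$ on $[t,\tau]$. It\^o's formula gives $d(\xi X)+\xi\chi\,du=\xi X(\sigma\pi_\epsilon-\theta)\,dW$. Thus $\xi X+\int_t^\cdot\xi\chi\,du$ is a nonnegative local martingale, and hence a supermartingale. For the bounded strategy $(\bar\pi,\bar c)$ it is a martingale. This gives the budget inequality
\begin{equation}\label{budget}
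\E_t\Big[\int_t^\tau\xi_u(\chi_u-\bar\chi_u)\,du+\xi_\tau(X_\tau-\bar X_\tau)\Big]\le0 .
\end{equation}

Let $(\varphi,q)$ be either $(h(t,u)U,\,I_0)$ with $u\in[t,\tau]$, or $(f,\,\bar p(\tau,\cdot))$. Then $e^z|q'(z)|\le Cg(z)$, and $e^{-z}\varphi'(q(z))$ equals, respectively,
\[
\frac{h(t,u)}{h(u,u)}\qquad\text{or}\qquad
\frac{\int h(t,s)w(\tau,s,z)\,m_\tau(ds)}{\int h(\tau,s)w(\tau,s,z)\,m_\tau(ds)} .
\]
Both quotients lie in $[e^{-M\epsilon},e^{M\epsilon}]$, because $|\partial_t\log h|\le M$ and $w>0$. Consequently, if $|\log\lambda-z_0|\le M\epsilon$, then for every $z_1$,
\begin{equation}\label{tangent}
\varphi(q(z_1))-\varphi(q(z_0))-\lambda\big(q(z_1)-q(z_0)\big)
=\int_{z_0}^{z_1}\big(\lambda-\varphi'(q(z))\big)|q'(z)|\,dz\le C\epsilon^2g(z_0).
\end{equation}
Indeed, where $|z-z_0|>2M\epsilon$ the integrand has the sign of $z_0-z$, so that part of the oriented integral is nonpositive. Where $|z-z_0|\le2M\epsilon$, its absolute value is at most $C\epsilon g(z_0)$. Letting $z_1\to\infty$ covers zero consumption.

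Apply \eqref{tangent} to each term of \eqref{Jdiff}, with $z_0=\bar Y_u$ and $\lambda=\xi_u$ (and $u=\tau$ for the term in $f$). By \eqref{budget} and \eqref{growth},
\[
J(t,x,\pi_\epsilon,c_\epsilon)-G(t,x)\le C\epsilon^2\,\E_t\Big[\int_t^\tau g(\bar Y_u)\,du+g(\bar Y_\tau)\Big]\le C\epsilon^2g(y).
\]
Since $g(y)\asymp e^y\bar p(t,y)=xv(t,x)$, this is \eqref{gain}. It implies \eqref{spe}, so $G$ is a value function.

\smallskip
\emph{Regularity and uniqueness.} By Proposition \ref{prop_p} and the implicit function theorem, $v$ is $C^{1,2}$ for $t<T$, and $v(t,\cdot)$ maps onto $(0,\infty)$. The right side of \eqref{HJB} has $x$-derivative $K_y/\bar p_y=\bar\rho\,v$. So $G$ is regular with rate $\bar\rho$. For any regular solution $V$, the relations \eqref{necessary} and Theorem \ref{thm_fixed} give in turn $\phi=\bar\rho$, $q=\bar p$ and $V=G$.
\end{proof}

\end{document}
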